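# THE NUMBER OF MINIMUM RANK SOLUTIONS WITH AT LEAST HALF AS MANY FACTORS AS VARIABLES

Claude

*Autonomous unpublished manuscript*

Suppose that an $n\times n$ covariance matrix has a Gramian reduced matrix of rank $r$ whose principal minors of size $r$ are all nonzero. For $r<n/2$ this is known to be the only minimal rank solution. It is shown that for $s=2r-n\ge0$ there are at most $(s+2)(6s+9)^{2s}$ isolated solutions of rank $r$, however large $n$ may be. For $n\ge5s+6$, examples are constructed with exactly $2^{s+1}$ minimal rank solutions, and others with a finite number that is superexponential in $s$. In this range the largest number of isolated solutions grows as $2^{\Theta(s\log s)}$, and it is exactly two when $n=2r$.

Key words: factor analysis, minimum rank, identification, Loewner matrices, Schubert calculus.

## Introduction

Factor analysis splits an $n\times n$ covariance matrix $\Sigma$ into two parts,

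$$\Sigma=(\Sigma-D)+D,\qquad D=\operatorname{diag}(d_i). \tag{1}$$

We call $d$ a *solution of rank $r$* if $\Sigma-D$ is Gramian (positive semidefinite) of rank $r$. Minimum rank factor analysis (MRFA) seeks the solutions of least rank. A solution of rank $r$ will be called *regular* if no principal minor of $\Sigma-D$ of size $r$ vanishes. It is *isolated* if some neighborhood of it contains no other solution of rank $r$.

Della Riccia and Shapiro [1982, Theorem 5 and Corollary 2] used regularity to compare MRFA with minimum trace factor analysis (MTFA). They showed that a regular solution of rank $r<n/2$ is the unique minimal rank solution. Closely related identification conditions are due to Albert [1944] and to Anderson and Rubin [1956]. The restriction on $r$ is needed, since Wilson and Worcester [1939] found two solutions with $n=6$ and $r=3$.

For larger ranks the known uniqueness results are mainly generic. Shapiro [1982] proved that for almost all $\Sigma$ the rank cannot be reduced below the Ledermann bound $(2n+1-\sqrt{8n+1})/2$. Bekker and ten Berge [1997] proved uniqueness for almost all factor models strictly below that bound. Sturma, Kranzlmüller, Portakal and Drton [2025] review these results and give criteria for sparse loadings. Such theorems do not say how many solutions an exceptional matrix can have. A direct algebraic count from the minors of $\Sigma-D$ gives only $n^{O(n)}$ isolated solutions.

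This paper determines how much regularity still implies when $r\ge n/2$. The answer is governed by the *excess*

$$s=2r-n .$$

Let $M(n,r)$ be the largest number of isolated minimal rank solutions of an $n\times n$ covariance matrix which has a regular minimal rank solution of rank $r$. We shall prove that

$$\max\{2^{s+1},(cs)^{s/9}\}\;\le\;M(n,r)\;\le\;(s+2)(6s+9)^{2s}, \tag{2}$$

where $c>0$ is an absolute constant. The upper bound holds whenever $n/2\le r<n$, and it requires only one solution to be regular. The lower bound holds whenever $s\ge0$ and $n\ge5s+6$, that is, for $n/2\le r\le3(n-1)/5$. It is obtained from matrices with finitely many minimal rank solutions, all of them regular and free of Heywood cases. To our knowledge neither a bound in terms of $s$ alone nor such examples have been given before.

We use the following notation. The transpose is indicated by $t$, the null space of $A$ is $N(A)$, and its dimension is the nullity of $A$. The vector of ones is $\mathbf 1$. Submatrices and subvectors are written $A_{JK}$ and $z_J$. The diagonal matrices $D,H,P,Q$ have diagonals $d,h,p,q$. Solutions are defined in the same way for any symmetric matrix, with no sign restriction on $d$. We put $m=n-r$, so that $n=2m+s$ and $r=m+s$. A solution is regular if and only if no nonzero vector of $N(\Sigma-D)$ has $m$ zero coordinates.

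## Algebraic Preliminaries

Two published theorems will be needed.

**Theorem 1** [Milnor, 1964]. A subset of $R^k$ defined by any number of polynomial equations of degree at most $\delta$ has at most $\delta(2\delta-1)^{k-1}$ connected components.

**Theorem 2** [a case of Sottile, 1999, Theorem 1]. Let $a\ge2$, $k\ge1$ and $p(a-1)=ak$. There are real two-dimensional subspaces $E_1,\dots,E_p$ of $R^{a+k}$ with the following property. The $p$ Schubert varieties of complex $k$-dimensional subspaces meeting the complexification of $E_i$ nontrivially intersect transversally, and all their common points are real.

By transversality these points persist under small real changes of the $E_i$. Their number is given by Pieri's formula [Fulton, 1997]. It is the number of ways to build the Young diagram with $k$ rows and $a$ columns through a chain of Young diagrams, where each of the $p$ steps adds one box to every column but one.

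For a symmetric matrix $G$ partitioned by index sets $X,Y$, write

$$G/G_{XX}=G_{YY}-G_{YX}G_{XX}^{+}G_{XY}$$

for the Schur complement, where $+$ is the Moore–Penrose inverse. If $G$ is Gramian, then $N(G_{XX})\subset N(G_{YX})$, the complement is Gramian, and the nullity of $G$ is the sum of the nullities of $G_{XX}$ and $G/G_{XX}$. If $G_{XX}$ is positive definite, then $G$ is Gramian exactly when the complement is.

We shall also use Sard's theorem, and the fact that a Cauchy matrix $(1/(a_i-b_j))$ with distinct nodes has no vanishing minor.

## An Upper Bound on the Number of Solutions

In this section $\Sigma$ has a regular solution $d^*$ of rank $r$, where $n/2\le r<n$. As in the work of Albert [1944], the argument starts from submatrices which contain no diagonal entries.

Write $\Sigma-D^*=\Lambda\Lambda^t$ with $\Lambda$ of size $n\times r$. Any $r$ rows of $\Lambda$ are independent. If $J$ and $K$ are complementary index sets, then $\Sigma_{JK}=\Lambda_J\Lambda_K^t$, and Sylvester's inequality gives

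$$\operatorname{rank}\Sigma_{JK}\ge\min(|J|,r)+\min(|K|,r)-r=\min(|J|,|K|,m). \tag{3}$$

This forces every other solution $d$ of rank $r$ to be nearly regular. Fix an $n\times m$ matrix whose columns are a basis of $N(\Sigma-D)$. In the next two lemmas, "rows" are rows of this matrix, and $\operatorname{rk}(J)$ is the rank of the rows indexed by $J$.

**Lemma 1.** If $\operatorname{rk}(J)<m$, then $|J|\le\operatorname{rk}(J)+s$.

*Proof.* First let $|J|\ge m$, and let $K$ be the complement of $J$. The null vectors $z$ with $z_J=0$ form a space of dimension $m-\operatorname{rk}(J)$, and they satisfy $\Sigma_{JK}z_K=0$. By (3),

$$0<m-\operatorname{rk}(J)\le|K|-\min(|K|,m).$$

Hence $|K|>m$ and $m-\operatorname{rk}(J)\le n-|J|-m$, which is the assertion. In particular every set of $m$ rows has rank at least $m-s$. If $|J|<m$, extending $J$ to such a set gives $\operatorname{rk}(J)\ge(m-s)-(m-|J|)$. □

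Put $m_0=\max(0,m-s-1)$. A sequence of $m$ distinct indices is *admissible* for $d$ if its rows are independent and the span of the first $m_0$ of them contains no other row.

**Lemma 2.** If $d$ is isolated, then a fraction at least $e^{-2s}$ of all sequences of $m$ distinct indices is admissible for $d$.

*Proof.* No row is zero. Indeed, if row $j$ were zero, decreasing $d_j$ would leave $\Sigma-D$ Gramian with the same null space. We now choose the indices one at a time. Suppose that $i$ independent rows have been chosen.

Let $i<m_0$, and assume inductively that their span contains no other row. Group the remaining rows into classes of rows which are proportional modulo that span. The chosen rows together with any $k\le s+1$ classes have rank at most $i+k<m$. By Lemma 1 these classes contain at most $k+s$ rows. If each has two or more members, then $2k\le k+s$. Thus there are at most $s$ classes with two or more members, and together they contain at most $2s$ rows. Choosing any other row preserves the inductive assumption. Here the number of remaining rows is $n-i\ge m+2s+2$.

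For $m_0\le i<m$ we need only avoid the span of the chosen rows. By Lemma 1 this excludes at most $s$ of the $n-i\ge m+s+1$ remaining rows.

At each step, therefore, a fraction at least $m/(m+2s)$ of the choices is allowed. Finally, $(1+2s/m)^{-m}\ge e^{-2s}$. □

We can now describe the solutions by at most $2s+1$ unknowns.

**Theorem 3** (*upper bound*). If $\Sigma$ has a regular solution of rank $r$, where $n/2\le r<n$, then it has at most $(s+2)(6s+9)^{2s}$ isolated solutions of rank $r$.

*Proof.* Take any finite family of $\nu$ isolated solutions. By Lemma 2 and averaging, one sequence is admissible for a subfamily $\mathcal F$ with at least $e^{-2s}\nu$ members. Let $J$ be its set of indices, $J_0$ the set of its first $m_0$ indices, and $K$ the complement of $J$. Then $|K|=r$.

For $d\in\mathcal F$ no nonzero null vector vanishes on $J$, so $(\Sigma-D)_{KK}$ is positive definite. For each vector $u$ indexed by $J$ and vanishing on $J_0$, there is exactly one $z(d)\in N(\Sigma-D)$ with $z(d)_J=u$. By admissibility, each coordinate of $z(d)_K$ is a nonzero linear function of $u$. Fix $u$ so that none of these coordinates vanishes for any $d\in\mathcal F$.

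The vector $z=z(d)$ determines $d$, because

$$d_i=(\Sigma z)_i/z_i\quad(i\in K),\qquad D_{JJ}=\Sigma_{JJ}-\Sigma_{JK}\big((\Sigma-D)_{KK}\big)^{-1}\Sigma_{KJ}. \tag{4}$$

It lies in the affine space

$$\mathcal A=\{z: z_J=u,\ (\Sigma z)_{J_0}=0\}.$$

The rows of $\Sigma_{JK}$ are independent by (3). Therefore $\dim\mathcal A=r-m_0\le2s+1$. For the same reason, for each $j\in J$ the linear space

$$\mathcal L_j=\{y: y_i=(\Sigma y)_i=0\text{ for all }i\in J\setminus\{j\}\}$$

has dimension $(r+1)-(m-1)=s+2$.

Let $\mathcal V$ be the set of $z\in\mathcal A$ such that, for every $j\in J$, the system

$$z_i(\Sigma y)_i-(\Sigma z)_i\,y_i=0,\qquad i\in K, \tag{5}$$

has a nonzero solution $y\in\mathcal L_j$. This system has $s+2$ unknowns, and its coefficients are linear in $z$. Hence $\mathcal V$ is defined by minors of degree at most $s+2$. It contains $z(d)$, since the null vector of $\Sigma-D$ whose restriction to $J$ is the $j$th unit vector lies in $\mathcal L_j$ and solves (5).

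We claim that $z(d)$ is an isolated point of $\mathcal V$. Let $z'\in\mathcal V$ be close to it, and put $d'_i=(\Sigma z')_i/z'_i$ for $i\in K$. Then $(\Sigma-D')_{KK}$ is positive definite. For $j\in J$ take a nonzero solution $y^j\in\mathcal L_j$ of (5) at $z'$, so that $(\Sigma y^j)_i=d'_iy^j_i$ for $i\in K$. We have $y^j_j\ne0$, for otherwise $y^j_K$ would be a nonzero null vector of $(\Sigma-D')_{KK}$. Define $d'_j=(\Sigma y^j)_j/y^j_j$.

The $m$ independent vectors $y^j$ now lie in $N(\Sigma-D')$. Since $\Sigma-D'$ has a positive definite principal block of size $r$, it is Gramian of rank $r$. By (4), $d'$ is close to $d$, and so $d'=d$. The equation $(\Sigma-D)_{KK}z'_K=-\Sigma_{KJ}u$ then gives $z'=z(d)$, as claimed.

Theorem 1 yields $e^{-2s}\nu\le(s+2)(2s+3)^{2s}$. Since $e<3$, the result follows. □

## Construction of Regular Solutions

We next show that any minimum rank problem with finitely many solutions can be placed inside an arbitrarily large problem whose minimal rank solutions are all regular. The excess will not depend on the size of the larger problem.

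The construction uses the divided difference matrices of Löwner [1934]. The following lemma is a form of the familiar principle that Schur complements inherit displacement structure [Kailath & Sayed, 1995].

**Lemma 3.** Let $S$ be a symmetric matrix indexed by $X\cup Y$, and suppose that

$$(b_j-b_l)S_{jl}=\gamma_j-\gamma_l$$

for all $j,l$, where the $b_j$ are distinct real numbers. If $S_{XX}$ is singular and $N(S_{XX})\subset N(S_{YX})$, then $S/S_{XX}$ is diagonal.

*Proof.* Put $T=S/S_{XX}$ and $\Delta=\operatorname{diag}(b_j)$. Then

$$\Delta S-S\Delta=\gamma\mathbf 1^t-\mathbf 1\gamma^t. \tag{6}$$

Let $\mathcal N=\{v:(Sv)_X=0\}$. As $v$ ranges over $\mathcal N$, the part $v_Y$ takes all values, and $(Sv)_Y=Tv_Y$. Hence, for $v,w\in\mathcal N$,

$$v_Y^t(\Delta_{YY}T-T\Delta_{YY})w_Y=(\gamma^tv)(\mathbf 1^tw)-(\mathbf 1^tv)(\gamma^tw). \tag{7}$$

The subspace $\mathcal N_0=\{w\in\mathcal N:w_Y=0\}$ is nonzero and is annihilated by $S$. If both $\gamma^t$ and $\mathbf 1^t$ vanished on it, then by (6) it would be invariant under $\Delta$. It would then contain a coordinate vector, on which $\mathbf 1^t$ does not vanish.

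Thus some $w\in\mathcal N_0$ has $(\gamma^tw,\mathbf 1^tw)\ne(0,0)$. Substituting it in (7) shows that $\gamma^t$ and $\mathbf 1^t$ are linearly dependent on $\mathcal N$. The right side of (7) is therefore identically zero. Consequently $T$ commutes with $\Delta_{YY}$ and is diagonal. □

In the next theorem the empty matrix is allowed, with $n_0=r_0=0$ and $\nu=1$.

**Theorem 4** (*embedding*). Let $B_0$ be a symmetric matrix of order $n_0$ with minimal rank $r_0$ and exactly $\nu<\infty$ minimal rank solutions. Let $g\ge0$ and $n_0+g\ge1$. Suppose that $n-g$ is odd and

$$n\ge2n_0+2r_0+5g+1. \tag{8}$$

Then there is a positive definite $n\times n$ matrix $\Sigma$ whose minimal rank $r$ satisfies $2r-n=2r_0+g-1$, and which has exactly $2^g\nu$ minimal rank solutions. All of them are regular and have positive coordinates.

*Proof.* Put $\xi=(n-2n_0-3g+1)/2$ and $\rho=n-\xi$. Take disjoint index sets with $|X|=\xi$ and $|Y|=n_0+2g$, and put $k=|Y|-(r_0+g)$. Then

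$$\xi>r_0+g,\qquad \rho=|X|+|Y|+n_0+g-1. \tag{9}$$

*Step 1. A Cauchy matrix.* Let $a_1,\dots,a_\rho$ and $b_j$, $j\in X\cup Y$, be distinct real numbers. Let $A=(1/(a_i-b_j))$, and let $A_Y$ consist of its columns indexed by $Y$. For $h\in R^\rho$,

$$(b_j-b_l)(A^tHA)_{jl}=(A^th)_j-(A^th)_l. \tag{10}$$

Let $\mathcal H$ be the space of those $h$ for which $A^tHA$ is diagonal. By (10), $h\in\mathcal H$ if and only if, for some constant $h_0$, the function $f(z)=h_0+\sum_ih_i/(a_i-z)$ vanishes at every $b_j$. By (9) and partial fractions, these functions are exactly

$$f(z)=\pi(z)\,\frac{\prod_j(z-b_j)}{\prod_i(z-a_i)},$$

where $\pi$ is a polynomial of degree less than $n_0+g$. For them,

$$(A^tHA)_{jj}=f'(b_j)=c_j\pi(b_j),\qquad c_j=\frac{\prod_{l\ne j}(b_j-b_l)}{\prod_i(b_j-a_i)}\ne0. \tag{11}$$

Let $\theta(h)$ be the part of the diagonal of $A^tHA$ indexed by $Y$. Since $|Y|\ge n_0+g$, the map $h\mapsto\theta(h)$ is a linear bijection of $\mathcal H$ onto

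$$\mathcal T=\{(c_j\pi(b_j))_{j\in Y}:\deg\pi<n_0+g\}.$$

*Step 2. The matrix $\Sigma$ and its solutions.* Let $B$ be a symmetric matrix indexed by $Y$, of minimal rank $r_0+g$, such that $C=A_Y^tA_Y+B$ is positive definite. For $p\in R^\rho$ and $q\in R^\xi$ set

$$F=\begin{bmatrix}P&A\\A^t&A^tA+(Q\oplus B)\end{bmatrix}.$$

Its block indexed by $Y$ is $C$, and $F/C=\Sigma_0+(P\oplus Q)$ with $\Sigma_0$ independent of $p$ and $q$. Define $\Sigma=\Sigma_0+\mu I$ and $d=\mu\mathbf 1-(p,q)$, where $\mu$ will be chosen last. Then $\Sigma-D=F/C$. It is Gramian exactly when $F$ is, and the nullities agree.

Suppose that $F$ is Gramian. As $A$ has no zero entries, $p>0$. Put $h_i=1/p_i-1$. Then

$$F/P=S+(0\oplus B),\qquad S=(Q\oplus0)-A^tHA.$$

If $S_{XX}$ is nonsingular, the nullity of $F$ is at most $|Y|$, which is less than $\xi+k$ by (9). If $S_{XX}$ is singular, Lemma 3 applies with $\gamma=-A^th$. The Gramian matrix $B+S/S_{XX}$ then differs from $B$ only on the diagonal, so its nullity is at most $k$.

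It follows that the nullity of $F$ is at most $\xi+k$, and that equality requires $S_{XX}=0$. In that case $S_{XY}=0$. By (10) all coordinates of $A^th$ are equal, so $h\in\mathcal H$, and

$$F/P=0\oplus\big(B-\operatorname{diag}\theta(h)\big). \tag{12}$$

Conversely, each $h\in\mathcal H$ with all $h_i>-1$ determines unique $p,q$ for which (12) holds. Hence the solutions of nullity $\xi+k$ correspond bijectively to the minimal rank solutions $\theta$ of $B$ which lie in $\mathcal T$ and whose associated $h$ has all $h_i>-1$. If there are any, the minimal rank of $\Sigma$ is $r=n-\xi-k$, and $2r-n=2r_0+g-1$.

*Step 3. Choice of the nodes and of $B$.* Let $B_1$ be the direct sum of $B_0$ and $g$ copies of $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Its minimal rank is $r_0+g$. Its minimal rank solutions are the triples $(\theta^0,\alpha,\beta)$, where $\theta^0$ is one of the $\nu$ solutions for $B_0$ and

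$$(2-\alpha_l)(2-\beta_l)=1,\qquad\alpha_l<2,\quad\beta_l<2,\qquad l=1,\dots,g. \tag{13}$$

Impose in addition $\beta=L(\theta^0,\alpha)$, where $L$ is affine. For $L_0(\theta^0,\alpha)=-\alpha$ this leaves the $2^g\nu$ points with $\alpha_l=\pm\sqrt3$. At each of them the Jacobian of the $g$ equations with respect to $\alpha$ is nonsingular. For $L$ near $L_0$, the inequalities in (13) bound $\alpha$ uniformly, so every remaining point is near one of these. By the implicit function theorem, there is an open neighborhood $\mathcal O$ of $L_0$ on which exactly $2^g\nu$ points remain, depending continuously on $L$.

Give the two indices of each $2\times2$ block the nodes $b$ and $b+\eta$, with a different $b$ for each block. Keep all other nodes fixed and let $\eta>0$ tend to zero. The signs $\sigma_j$ of the $c_j$ are eventually constant, and by (11) they are opposite within each block. By polynomial interpolation, the space

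$$\mathcal T'=\{(\sigma_j\pi(b_j))_{j\in Y}:\deg\pi<n_0+g\}$$

is the graph of a linear map which tends to $L_0$. Fix $\eta$ so that this map is in $\mathcal O$.

Now consider

$$B=WB_1W+\operatorname{diag}(\omega_j),\qquad W=\operatorname{diag}(w_j),\quad w>0. \tag{14}$$

Its minimal rank solutions are the images of those of $B_1$ under $\theta\mapsto W^2\theta+\omega$. Let $\mathcal U$ be the set of $(w,\omega)$ for which:

(a) $W^{-2}(\mathcal T-\omega)$ is the graph of a map in $\mathcal O$;

(b) the resulting $2^g\nu$ vectors $h$ have all $h_i>-1$;

(c) $C$ is positive definite.

The set $\mathcal U$ is open. It contains the point $w_j^2=\varepsilon|c_j|$, $\omega=0$, for small $\varepsilon>0$. Indeed, there $W^{-2}\mathcal T=\mathcal T'$, both $B$ and the vectors $h$ are $O(\varepsilon)$, and $A_Y$ has full column rank. By Step 2, throughout $\mathcal U$ there are exactly $2^g\nu$ minimal rank solutions, and their reduced matrices vary continuously.

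*Step 4. Regularity.* Regularity of any one of these solutions is an open condition on $(w,\omega)$. It is therefore enough to make a given solution regular by an arbitrarily small change, and then to treat the solutions in turn.

Let the given solution correspond to $\theta$. For $\Gamma=\operatorname{diag}(\lambda_j)$ near $I$, replace $B$ by

$$B'=\Gamma(B-\operatorname{diag}\theta)\Gamma+\operatorname{diag}\theta.$$

This is again of the form (14), with nearby parameters. The vector $\theta$ remains a minimal rank solution, with the same $h$. Let $Z$ be a matrix with $|Y|-k$ independent rows and $N(Z)=N(B-\operatorname{diag}\theta)$. By (12), the null vectors of the new reduced matrix are

$$(-P^{-1}Av,\;v_X),\qquad\text{where } Z\Gamma v_Y=0.$$

Require a set $J$ of $m=\xi+k$ coordinates of this vector to vanish. Together with $Z\Gamma v_Y=0$, this gives a square linear system for $v$. After removal of the factors $-1/p_i$, its determinant is, by Laplace expansion,

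$$\sum_{K\subset Y,\ |K|=|Y|-k}\pm\,\delta_{J,K}\,\det(Z_K)\prod_{j\in K}\lambda_j. \tag{15}$$

Here $Z_K$ consists of the columns of $Z$ indexed by $K$, and $\delta_{J,K}$ is a maximal minor of the matrix obtained by stacking $A$ on the identity. Each $\delta_{J,K}$ is, up to sign, a minor of $A$ or one, and so is nonzero. Some $\det(Z_K)$ is nonzero. Thus (15) is a nonzero polynomial in $\lambda$. A choice of $\lambda$ arbitrarily near $\mathbf 1$ makes it nonzero for all $J$ at once, and the solution is then regular.

Finally choose $\mu$ so large that all the minimal rank solutions have $d>0$. Then $\Sigma$ is positive definite. □

Taking $B_0$ empty and $g=s+1$, and using Theorem 3 for $s=0$, we obtain:

**Corollary 1.** If $s=2r-n\ge0$ and $n\ge5s+6$, there is a positive definite $n\times n$ matrix of minimal rank $r$ with exactly $2^{s+1}$ minimal rank solutions, all regular and positive. In particular, $M(2r,r)=2$ for every $r\ge3$.

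**Remark 1.** Theorem 3 fails without regularity. The direct sum of $k$ copies of the example with $n=6$ and $r=3$ has excess zero and exactly $2^k$ minimal rank solutions. The restriction to isolated solutions is also needed. If $U$ is an orthogonal matrix with no vanishing minor, the reduced matrices $\left[\begin{smallmatrix}xI&U\\U^t&x^{-1}I\end{smallmatrix}\right]$, $x>0$, give a continuum of regular minimal rank solutions with excess zero.

**Remark 2.** The factor $2^g$ was suggested by Tevelev's [2020] count of maps with prescribed values from a curve of genus $g$ to the projective line. That result is not used in the proof.

## Superexponential Growth

Corollary 1 might suggest that the true bound is exponential in $s$. To show that it is not, we apply Theorem 4 to an auxiliary matrix obtained from Theorem 2. We do not try to make the count for this matrix optimal.

**Lemma 4.** Let $b\ge2$, $a=2b-1$ and $\kappa=a+b$. There is a symmetric matrix of order $n_0=\kappa(\kappa+1)/2$ with minimal rank $r_0=\kappa(\kappa-1)/2$ whose minimal rank solutions form a finite set with at least $(a/9)^{ab}$ members.

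*Proof.* Put $p=ab=a(a+1)/2$ and $q=p+a-b$.

*Step 1. A system with many real solutions.* Given linear forms $u_i,v_i$ on $R^q$, $i=1,\dots,p$, consider the $a$-dimensional subspaces $K$ on which every pair $u_i,v_i$ is linearly dependent. For independent pairs, this says that the annihilator of $K$ meets each plane $\operatorname{span}(u_i,v_i)$ nontrivially. Theorem 2 applies with $k=p-b$.

In the associated chains of diagrams, each column is omitted at exactly $b$ steps. Listing those steps column by column gives a bijection with the standard Young tableaux of an $a\times b$ rectangle. All hook lengths of this rectangle are less than $3b$. By the hook formula [Fulton, 1997], for a nonempty open set of data $(u,v)$ there are at least $\nu_0$ real subspaces $K$, where

$$\nu_0\ge p!/(3b)^p\ge(a/9)^p.$$

Consider the manifold of all $(K,x,u,v)$, $x\in R^p$, such that the forms $e_i=v_i-x_iu_i$ vanish on $K$. Its dimension is

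$$a(q-a)+p+2pq-pa=2pq,$$

which is the dimension of the space of data. We discard three sets of data of measure zero.

First, we discard those for which some $u_i$ vanishes on a solution $K$. Replacing the condition $v_i=x_iu_i$ on $K$ by $u_i=0$ on $K$ removes the parameter $x_i$, so these data come from manifolds of smaller dimension.

Second, we discard those for which $u_1^2,\dots,u_p^2$ fail to be a basis of the quadratic forms on some solution $K$. This failure occurs on a null subset of the manifold, because $u$ is unrestricted and $p=a(a+1)/2$.

Third, we discard the critical values of the projection to $(u,v)$.

Fix data in what remains of the open set, together with $\nu_0$ solutions $(K,x)$. The differential of the projection is injective at each of them. This means that for a linear map $\phi:K\to R^q$ and a vector $\zeta\in R^p$,

$$e_i(\phi z)=\zeta_iu_i(z)\ \text{ for all } i \text{ and all } z\in K\quad\Longrightarrow\quad\zeta=0,\ \ \phi(K)\subset K. \tag{16}$$

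Taking $\zeta=0$ shows that $e=(e_1,\dots,e_p)$ has kernel exactly $K$, and hence rank $p-b$. In particular the $\nu_0$ vectors $x$ are distinct. Adding a large multiple of $u_i$ to $v_i$ makes all of them positive and leaves each $e$ unchanged. Finally choose a $p\times b$ matrix $G$ whose range is complementary to the range of each of the $\nu_0$ maps $e$.

*Step 2. A family of quadratic forms.* On the space $\mathcal W$ of triples $(w,y,c)\in R^q\times R^b\times R^b$, put $U_i=u_i(w)$ and $V_i=v_i(w)+(Gy)_i$. Consider

$$\Phi=\sum_{i=1}^p(\alpha_iU_i^2-2U_iV_i+\beta_iV_i^2)+2c^ty+c^t\Omega c, \tag{17}$$

with parameters $\alpha$, $\beta$ and a symmetric matrix $\Omega$. There are $2p+b(b+1)/2=n_0$ parameters. After a linear change of parameters, the family is

$$\Phi_\theta=\Phi_0+\sum_{j=1}^{n_0}\theta_j\ell_j^2,$$

where the linear forms $\ell_j$ are the $U_i$, the $V_i$, the $c_i$, and the $c_i+c_l$ with $i<l$.

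Fix a solution $(K,x)$. Let $\Delta=\operatorname{diag}(x_i)$ and $E=e(w)+Gy$, so that $E_i=V_i-x_iU_i$. Let $Z$ be the $b\times p$ matrix with $ZG=I$ whose null space is the range of $e$. Then $y=ZE$. At $\alpha_i=x_i$, $\beta_i=1/x_i$ and $\Omega=Z\Delta Z^t$, the form (17) becomes

$$(E+\Delta Z^tc)^t\Delta^{-1}(E+\Delta Z^tc).$$

It is positive semidefinite. Since $(w,y)\mapsto E$ is onto with kernel $K\times\{0\}$, its null space $\mathcal K=\{E=-\Delta Z^tc\}$ has dimension $a+b=\kappa$, and $c$ takes all values on $\mathcal K$.

We claim that the $\ell_j^2$ are linearly independent on $\mathcal K$. Suppose that

$$\Psi=\sum_i(\alpha'_iU_i^2+\beta'_iV_i^2)+c^t\Omega'c$$

vanishes on $\mathcal K$. Restriction to the vectors $(z,0,0)$, $z\in K$, gives $\alpha'_i=-x_i^2\beta'_i$, because the $u_i^2$ are independent on $K$. Thus

$$\Psi=\sum_i\beta'_iE_i(E_i+2x_iU_i)+c^t\Omega'c.$$

Evaluate the associated bilinear form at $(z,0,0)$ and a general vector of $\mathcal K$. This gives $\sum_i\beta'_ix_i^2u_i(z)(Z^tc)_i=0$ for all $c$. So the vector with coordinates $\beta'_ix_i^2u_i(z)$ lies in the range of $e$ for every $z\in K$. By (16), $\beta'=0$. Then $\alpha'=0$ and $\Omega'=0$, which proves the claim. As $n_0=\kappa(\kappa+1)/2$, the $\ell_j^2$ are a basis of the quadratic forms on $\mathcal K$.

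*Step 3. Passage to a matrix with variable diagonal.* If all $\ell_j$ vanish at $(w,y,c)$, then $c=0$ and $E=0$. Hence $y=0$, $w\in K$ and all $u_i(w)=0$, which gives $w=0$. We may therefore identify $\mathcal W$ with a subspace of $R^{n_0}$ on which the $\ell_j$ are the coordinates.

Extend $\Phi_0$ to $R^{n_0}$ and add $1/\varepsilon$ times the squared distance from $\mathcal W$. Let $B_\varepsilon$ be the matrix of the resulting form. Let $\theta^*$ be one of the $\nu_0$ distinct parameter values of Step 2, and write $R^{n_0}=\mathcal K\oplus\mathcal W'\oplus\mathcal W^\perp$ with $\mathcal W'\subset\mathcal W$.

For $\theta$ near $\theta^*$ and small $\varepsilon>0$, the block of $B_\varepsilon+\operatorname{diag}\theta$ on $\mathcal W^\perp$ is positive definite. Its Schur complement is $\Phi_\theta+O(\varepsilon)$ and extends smoothly to $\varepsilon=0$. The block of this complement on $\mathcal W'$ is also positive definite. Eliminating it leaves a form on $\mathcal K$ which is smooth in $(\theta,\varepsilon)$ and vanishes at $(\theta^*,0)$. The derivative there with respect to $\theta$ sends $\theta'$ to the restriction of $\sum_j\theta'_j\ell_j^2$ to $\mathcal K$. By Step 2 it is invertible.

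The implicit function theorem now gives, for a small fixed $\varepsilon>0$, at least $\nu_0$ solutions of nullity $\kappa$ for $B_\varepsilon$. It gives the same for every symmetric matrix sufficiently near $B_\varepsilon$.

We finish with the dimension argument of Shapiro [1982]. The symmetric matrices of nullity $j$ form a manifold of codimension $j(j+1)/2$. Project it to the off-diagonal entries. For $j>\kappa$ the image has measure zero. For $j=\kappa$ the dimensions agree, so by Sard's theorem almost every fiber is discrete. Such a fiber is semialgebraic and hence finite. Almost every matrix near $B_\varepsilon$ therefore has the required properties. □

**Theorem 5** (*lower bound*). There is an absolute constant $c>0$ with the following property. If $s=2r-n\ge1$ and $n\ge5s+6$, then some positive definite $n\times n$ matrix has minimal rank $r$ and a finite number, at least $(cs)^{s/9}$, of minimal rank solutions. All of them are regular and positive.

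*Proof.* Any bounded range of $s$ is covered by Corollary 1 after decreasing $c$. For large $s$, take the largest $b$ for which $\kappa=3b-1$ satisfies $\kappa(\kappa-1)\le s+1$. Let $B_0$ be the matrix of Lemma 4, and put $g=s+1-2r_0\ge0$. Then $n-g$ is odd. Since $n_0\le3r_0$,

$$2n_0+2r_0+5g+1\le8r_0+5g+1\le5s+6,$$

so Theorem 4 applies. It gives a matrix with excess $s$ and at least $(a/9)^{ab}$ minimal rank solutions. Now $b=\sqrt s/3+O(1)$ and $ab=2s/9+O(\sqrt s)$. Hence

$$ab\log(a/9)=\frac s9\log s+O(s),$$

and the theorem follows. □

Theorem 3, Corollary 1 and Theorem 5 together prove (2).

## Relation to MTFA

MTFA with weight vector $w$ maximizes $w^tDw$ over all solutions. Della Riccia and Shapiro [1982, Theorems 3 and 4] showed that a solution $d$ is the unique maximizer if $w$ has no zero coordinate and $w^2=\sum_ix_i^2$ for some vectors $x_i\in N(\Sigma-D)$, where squares are taken coordinatewise. For a regular solution of rank less than $n$, any basis of the null space supplies such a $w$. This gives:

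**Corollary 2.** For the matrices of Corollary 1 and Theorem 5, every minimal rank solution is the unique MTFA solution for some positive weight vector.

Thus MTFA may return a regular, positive, isolated solution of minimal rank, while other weights return superexponentially many (in $s$) other solutions with the same properties.

## Conclusion

Nonvanishing principal minors guarantee uniqueness only for $r<n/2$, but beyond that point they still bound the number of isolated solutions in terms of $2r-n$ alone. For $n/2\le r\le3(n-1)/5$ the largest number is two at excess zero and grows as $2^{\Theta(s\log s)}$, uniformly in $n$. The examples with fixed $s$ and large $n$ lie below the Ledermann bound. They therefore belong to the exceptional set of Bekker and ten Berge [1997], and show how badly identification can fail there even when every minimal rank solution is regular and isolated.

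Our bounds place the coefficient of $s\log s$ in $\log M(n,r)$ between $1/9$ and $2$ but do not determine it. We also leave open the exact value of $M(n,r)$ for $s\ge1$, and a matching lower bound for $r>3(n-1)/5$.
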